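# Optimal Evaluation Counts for I.I.D. Sums, with Applications to Conditional Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional Monte Carlo estimates the c.d.f. of a sum of $n$ i.i.d. terms to root mean square error $\varepsilon$ from order $n/\varepsilon^2$ evaluations of the summand c.d.f. $F$ and its inverse. We determine how many evaluations the best algorithm needs in the worst case over all $F$. The order is $n^{1/3}\varepsilon^{-2/3}$ for a given argument, $n^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1}$ for all arguments at once, and $n^{1/2}\varepsilon^{-1}$ without randomization. Upper and lower bounds match up to absolute constants for all $n\ge2$ and all $\varepsilon$ below an absolute constant, with no moment or smoothness conditions. The error is absolute and arithmetic is not counted. When it is counted, total work $n^{2/3}\varepsilon^{-4/3}+\varepsilon^{-2}$ suffices up to logarithms. We also show that, at a given quantile level, integrating out one fixed summand reduces variance most when $F$ is uniform.

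*Keywords:* Adaptive stratification; Concentration function; Conditional Monte Carlo; Convolution; Information-based complexity; Value-at-Risk

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with c.d.f. $F$ and quantile function $Q=F^{-1}$, and let $F_n$ be the c.d.f. of $S_n=X_1+\dots+X_n$. Asmussen (2017) studies the conditional Monte Carlo (CdMC) estimator of $F_n(x)$ and its averaged form,

$$Z_{\rm Cond}=F(x-S_{n-1}),\qquad Z_{\rm Av}=\frac1n\sum_{i=1}^nF(x-S_n+X_i).\tag{1.1}$$

These estimators apply to every $F$ and need only routines for evaluating $F$ and $Q$. With simulation by inversion, one replication takes order $n$ evaluations, so a root mean square (r.m.s.) error $\varepsilon$ is reached with order $n/\varepsilon^2$ of them. Asmussen observes that the gain over crude Monte Carlo fades as $n$ grows, and weighs the extra evaluations spent on averaging against the variance saved.

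The present paper asks how far the number of evaluations can be reduced by any method of the same generality. An *evaluation* is a request for one value $Q(u)$, $F(y)$ or, where it exists, $f(y)=F'(y)$. An *algorithm* knows $n$ and learns about $F$ only through at most $N$ evaluations. It may choose them adaptively, use random numbers and do any other (measurable) computation. With $\|Y\|_2=(\mathbb EY^2)^{1/2}$, define

$$e^{\rm ran}(n,N)=\inf_{A}\sup_{F,x}\big\|A-F_n(x)\big\|_2,\qquad e^{\rm ran}_\infty(n,N)=\inf_A\sup_F\Big\|\sup_x|A(x)-F_n(x)|\Big\|_2 .$$

In the first case the algorithm is given $x$ and returns a number $A$, and in the second it returns a function $A(\cdot)$. The suprema run over all distributions on $\mathbb R$. Let $e^{\rm det}$ and $e^{\rm det}_\infty$ be the same quantities for deterministic algorithms.

**Theorem 1.1.** *For all $n\ge2$ and $N\ge1$, up to absolute constants,*

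$$e^{\rm ran}(n,N)\asymp 1\wedge\frac{\sqrt n}{N^{3/2}},\qquad e^{\rm ran}_\infty(n,N)\asymp1\wedge\Big(\frac{\sqrt n}{N^{3/2}}+\frac1N\Big),$$

$$e^{\rm det}(n,N)\asymp e^{\rm det}_\infty(n,N)\asymp1\wedge\frac{\sqrt n}{N}.$$

*The upper bounds are attained using evaluations of $Q$ only.*

Table 1 restates this in terms of cost. At fixed accuracy, order $n^{1/3}$ evaluations give the whole c.d.f. of $S_n$, which is far fewer than one replication of (1.1) takes. This holds whether $F$ is heavy-tailed, discrete or singular, and also if it varies with $n$.

**Table 1:** Order of the number of evaluations for a small absolute error $\varepsilon$

| Method | One $x$ | All $x$ |
|---|---|---|
| CdMC | $n\,\varepsilon^{-2}$ | $n\,\varepsilon^{-2}$ |
| Best deterministic | $n^{1/2}\varepsilon^{-1}$ | $n^{1/2}\varepsilon^{-1}$ |
| Best randomized | $n^{1/3}\varepsilon^{-2/3}$ | $n^{1/3}\varepsilon^{-2/3}+\varepsilon^{-1}$ |

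Section 2 shows that at a fixed quantile level and for large $n$, (1.1) has the cost in the first row for *every* $F$. The upper bounds in Theorem 1.1 are proved in Sections 3–5 and the lower bounds in Section 6. Section 7 takes arithmetic into account.

The closest earlier results concern the integral of a bounded monotone function of one variable. There the optimal error is of order $N^{-1}$ for deterministic rules (Kiefer, 1957) and $N^{-3/2}$ for adaptive randomized ones (Novak, 1992). Since $\mathbb EX=\int_0^1Q$, these results and the CLT suggest the terms $\sqrt n/N$ and $\sqrt n/N^{3/2}$. Our lower bounds adapt the hidden-bump argument of that literature, and we borrow from it the idea of refining where the increments are large before sampling. The main work lies in the upper bounds, where $Q$ is unbounded, no CLT is available, and $F_n(x)$ is a nonlinear and discontinuous functional of $Q$.

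For sums, CdMC has been combined with randomized quasi-Monte Carlo. Under smoothness conditions this gives an error of order nearly $1/R$ from $R$ points, each of which costs order $n$ evaluations; see He (2019), L'Ecuyer *et al.* (2022) and Gilbert *et al.* (2023). Discretization followed by numerical convolution is classical in insurance, see Embrechts & Frei (2009) and, for a recent error analysis, Ben Rached *et al.* (2024). Li & Shi (2014) give a polynomial-time scheme with a relative error guarantee for independent integer-valued summands. We know of no earlier matching bounds for $F_n$, nor of a distribution-free guarantee from fewer than order $n$ evaluations.

### Conventions

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A distribution and its c.d.f. are denoted by the same letter, and $G^{*0}=\delta_0$. We take $Q(u)=\inf\{y:F(y)\ge u\}$ for $0<u<1$, put $Q(0)=-\infty$ and $Q(1)=\infty$, and write $X_i=Q(U_i)$ with $U_i$ i.i.d. uniform$(0,1)$. The Kolmogorov distance $d(G,G')=\sup_x|G(x)-G'(x)|$ satisfies

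$$d(G_1*\dots*G_s,\;G_1'*\dots*G_s')\le\sum_{i=1}^s d(G_i,G_i').\tag{1.2}$$

The concentration function $\kappa(G,\ell)=\sup_yG[y,y+\ell]$ does not increase under convolution. If $G,G'$ have characteristic functions $g,g'$, then for all $\ell>0$

$$\kappa(G,\ell)\le C\ell\int_{|t|\le1/\ell}|g(t)|\,dt,\tag{1.3}$$

$$d(G,G')\le C\int_{|t|\le1/\ell}\frac{|g(t)-g'(t)|}{|t|}\,dt+C\kappa(G,\ell).\tag{1.4}$$

These are Esseen's concentration inequality and the general form of his smoothing inequality; see Petrov (1975), Sections III.1 and V.1.

## 2 The Limits of Conditioning

Let $\alpha=F_n(x)\in(0,1)$. Following Asmussen (2017), we measure the performance of CdMC by the ratio of its variance to that of crude Monte Carlo,

$$r_n(x)=\frac{\mathbb V{\rm ar}\,Z_{\rm Cond}}{\alpha(1-\alpha)}.$$

Let $r_n^{\rm unif}(\alpha)$ be this ratio when $F$ is uniform$(0,1)$ and $x$ is the $\alpha$-quantile of the sum.

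**Proposition 2.1.** *For every $F$,*

$$r_n(x)\ \ge\ r_n^{\rm unif}(\alpha)\ \ge\ 1-\frac1{\sqrt{3n\alpha(1-\alpha)}},\qquad \mathbb V{\rm ar}\,Z_{\rm Av}\ge r_n(x)^2\,\alpha(1-\alpha).$$

*Proof.* Put $I=\mathbb I(S_n\le x)$ and $Z_i=F(x-S_n+X_i)$. Then $I=\mathbb I(U_i\le Z_i)$, and $Z_i$ is independent of $U_i$. Hence

$$\mathbb E[I(1-2U_i)]=\mathbb E[Z_i(1-Z_i)]=\alpha(1-\alpha)\big(1-r_n(x)\big).$$

With $T=\sum_i(1-2U_i)$ this gives $n\alpha(1-\alpha)(1-r_n(x))=\mathbb E[IT]$.

Choose $t$ such that $I^*=\mathbb I(T\ge t)$ has mean $\alpha$. Since $(I^*-I)(T-t)\ge0$, we have $\mathbb E[IT]\le\mathbb E[I^*T]$. But $I^*$ is the indicator belonging to the uniform case, which proves the first inequality. The second is Cauchy–Schwarz, since $\mathbb ET=0$ and $\mathbb V{\rm ar}\,T=n/3$.

Finally $\mathbb C{\rm ov}(Z_i,I)=\mathbb V{\rm ar}\,Z_i$, so $\mathbb C{\rm ov}(Z_{\rm Av},I)=r_n(x)\alpha(1-\alpha)$. Cauchy–Schwarz gives the last claim. □

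The argument is a continuous analogue of the proof that majority maximizes total influence among monotone Boolean functions (O'Donnell, 2014, Section 2.3).

**Remark 2.2.** If $n\alpha(1-\alpha)\ge4/3$, then $r_n(x)\ge1/2$. A replication costs $n$ evaluations for $Z_{\rm Cond}$ and $2n$ for $Z_{\rm Av}$. With independent replications, both therefore need at least $n\alpha(1-\alpha)/(2\varepsilon^2)$ evaluations, whatever $F$ is.

Asmussen (2017, Section 5) expects the correlation $\rho$ between $Z_1$ and $Z_2$ to approach 1 as $n$ grows. We have $\mathbb V{\rm ar}\,Z_{\rm Av}=[1/n+(1-1/n)\rho]\,\mathbb V{\rm ar}\,Z_{\rm Cond}$, so the proposition gives $1-\rho\le(1-r_n(x))\,n/(n-1)$. At fixed $\alpha$ this is $O(n^{-1/2})$, uniformly in $F$. ◊

## 3 A Deterministic Rule

Replacing $F$ by $N$ equally weighted quantiles gives the error bound $n/N$ through (1.2). Unequal weights do better. Let $\theta=\pi/(N+1)$ and divide $(0,1)$ into consecutive intervals of lengths

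$$w_j=\frac2{N+1}\sin^2(j\theta),\qquad j=1,\dots,N .$$

Let $y_j$ be the value of $Q$ at the midpoint of the $j$th interval, and put $\widetilde F=\sum_jw_j\delta_{y_j}$. The sine profile is chosen because it changes little under a unit shift. It is used for a similar reason in quantum phase estimation (Bužek *et al.*, 1999).

**Proposition 3.1.** *For all $F$ and $x$,*

$$\Big|\arcsin\sqrt{\widetilde F^{*n}(x)}-\arcsin\sqrt{F_n(x)}\Big|\le\frac{\pi\sqrt n}{N+1}.$$

*In particular, $d(\widetilde F^{*n},F_n)\le\pi\sqrt n/(N+1)$.*

*Proof.* We may assume $\theta\sqrt n<\pi/2$. Let $J_i$ be the index of the interval containing $U_i$. Put $y_0=-\infty$ and $E=\{j\in\{0,\dots,N\}^n:\sum_iy_{j_i}\le x\}$. As $X_i\ge y_{J_i-1}$,

$$\widetilde F^{*n}(x)=\mathbb P\big((J_i)\in E\big)=\sin^2\gamma,\qquad F_n(x)\le\mathbb P\big((J_i-1)\in E\big)=\sin^2\gamma'$$

for some $\gamma,\gamma'\in[0,\pi/2]$. From $\sin((j-1)\theta)+\sin((j+1)\theta)=2\cos\theta\sin(j\theta)$ we get $\sum_{j=1}^{N-1}\sqrt{w_jw_{j+1}}=\cos\theta$. The laws of the vectors $(J_i)$ and $(J_i-1)$ thus have Hellinger affinity $\cos^n\theta$. Cauchy–Schwarz on $E$ and on its complement gives

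$$\cos^n\theta\le\sin\gamma\sin\gamma'+\cos\gamma\cos\gamma'=\cos(\gamma-\gamma').$$

Since $-t^{-2}\log\cos t$ increases on $(0,\pi/2)$, we have $\cos(\theta\sqrt n)\le\cos^n\theta$. Hence $\gamma'\le\gamma+\theta\sqrt n$, which is one half of the first claim. The other half follows in the same way from $X_i\le y_{J_i+1}$, with $y_{N+1}=\infty$. The second claim holds because $\sin^2$ is 1-Lipschitz. □

## 4 Splitting the Widest Cells

A *cell* is an interval $(u,v)\subseteq(0,1)$. Its *mass* is $v-u$, its *range* is $[a,b]=[Q(u),Q(v)]$, and its *width* is $b-a$. Its *law* $\nu$ is the distribution of $Q(U)$ for $U$ uniform on $(u,v)$, and it is carried by the range. To *retire* a cell means to draw such a $U$, independently of everything else, and place an atom of mass $v-u$ at $Y=Q(U)$.

Retiring all cells of a partition gives a random discrete distribution $\widehat F$, and we estimate $F_n$ by $\widehat F^{*n}$. A partition into $N$ equal cells is not good enough. For a Bernoulli $F$, the single cell containing the jump of $Q$ can move the mean of the sum by order $n/N$. We therefore halve the widest cells repeatedly. Fix an integer $k\ge150\vee n^{1/3}$.

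**Algorithm A** (all $x$). Let $L=\lceil\log_2n\rceil$ and

$$K_r=150\vee\big\lceil k\,2^{-(r\wedge(L-r))/4}\big\rceil,\qquad p_r=\frac{2^{-r}}{4k}.$$

Start with $4k$ *active* cells of mass $p_0$, and evaluate $Q$ at their interior endpoints. In round $r=0,\dots,L-1$ all active cells have mass $p_r$, and we do the following.

1. Mark the $K_r$ widest active cells, breaking ties by position. Call these *wide*.
2. Retire the unmarked active cells.
3. Halve each marked cell and evaluate $Q$ at its midpoint. The halves are the new active cells.

After the last round, retire all remaining cells.

**Algorithm B** (one $x$). Proceed as in Algorithm A, but with

$$L=\lceil\log_2(nk)\rceil,\qquad K_r=150\vee\lceil k\,2^{-r/4}\rceil,$$

and with the following addition to step 1. Take the atoms placed so far, add an atom of mass $p_r$ at the right end of the range of each active cell that is not wide, and normalize to a distribution $\overline V$. Mark also each active non-wide cell whose range $[a,b]$ satisfies

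$$\overline V^{*(n-1)}(x-b,\,x-a]>1/K_r.\tag{4.1}$$

At most two cells have infinite width, so the non-wide cells have finite ranges. Checking (4.1) takes no evaluations. The intervals in (4.1) are disjoint, so fewer than $K_r$ cells satisfy it.

The number $A_r$ of active cells therefore satisfies $A_0=4K_0$ and $2K_{r-1}\le A_r\le4K_{r-1}$. Since $1/2\le K_r/K_{r-1}\le2$ and $K_r\le k$, in every round of either algorithm

$$K_r\le A_r\le8K_r,\qquad K_rp_r\le1/4.\tag{4.2}$$

In particular, step 1 can always be carried out.

**Theorem 4.1.** *Let $F$ be arbitrary and $k\ge150\vee n^{1/3}$. Both algorithms use at most $Ck$ evaluations of $Q$, and*

$$\text{Algorithm A, } n\ge1:\qquad\big\|d(\widehat F^{*n},F_n)\big\|_2\le C\Big(\frac{\sqrt n}{k^{3/2}}+\frac1k\Big),$$

$$\text{Algorithm B, } n\ge2:\qquad\big\|\widehat F^{*n}(x)-F_n(x)\big\|_2\le C\,\frac{\sqrt n}{k^{3/2}}.$$

The proof is in the next section. The idea is that the wide cells force $S_n$ to be spread out on the scale of the cells being retired. This takes the place of any regularity assumption on $F$.

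## 5 The Error in One Round

We use two elementary facts. First, two laws on $[a,b]$ have the same c.d.f. outside $[a,b)$, and disjoint cells have disjoint intervals $[a,b)$. Hence:

(F1) If a distribution has components of mass at most $p$, one for each of a family of disjoint cells, and each is redistributed within the range of its cell, then the c.d.f. changes by at most $p$.

Second, by monotonicity of c.d.f.'s:

(F2) If $\nu,\nu'$ are laws on $[a,b]$ and $H$ is any law, then $|(\nu-\nu')*H(x)|\le H(x-b,x-a]$.

Let $\mu_r$ consist of the atoms placed before round $r$, plus $p_r$ times the sum of the laws of the active cells. Thus $\mu_0=F$, and we put $\mu_{L+1}=\widehat F$. Halving a cell does not change this measure, so only retirement matters.

Fix a round $r<L$ and condition on the earlier ones, which determine the marking. Write $\mu=\mu_r$, $\widehat\mu=\mu_{r+1}$, $K=K_r$, $p=p_r$, and

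$$m=Kp\le1/4,\qquad\lambda=nm .$$

Thus $\lambda$ is the expected number of summands falling in wide cells. Let $W$ be the average of the laws of the wide cells and $\ell<\infty$ their smallest width. Then

$$\mu=mW+(1-m)V,\qquad\widehat\mu=mW+(1-m)\widehat V,\qquad\widehat V-V=\frac p{1-m}\sum_{j\in\mathcal R}(\delta_{Y_j}-\nu_j).$$

Here $\mathcal R$ is the set of at most $8K$ cells retired in this round. They have laws $\nu_j$ and ranges $[a_j,b_j]$ with $b_j-a_j\le\ell$, and the $Y_j\sim\nu_j$ are independent. If $\ell=0$ then $\widehat\mu=\mu$, so we assume $\ell>0$.

The ranges of the wide cells have disjoint interiors and lengths at least $\ell$. A closed interval of length $\ell$ therefore meets at most three of them, so $\kappa(W,\ell)\le3/K$. The next lemma is a Fourier form of a case of Kesten's (1969) inequality, and its proof is in the Appendix.

**Lemma 5.1.** *Let $K\ge150$ and $\kappa(W,\ell)\le3/K$, and let $\chi$ be the characteristic function of $W$. Then*

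$$\ell\int_{|t|\le1/\ell}|\chi(t)|^h\,dt\le\frac C{K\sqrt h}\quad(h\ge2),\qquad\kappa(W^{*h},\ell)\le\frac C{K\sqrt h}\quad(h\ge1).$$

We also note that if $B$ is binomial$(s,m)$ with $s\ge n-2$ and $n\ge2$, then

$$\mathbb E[B^{-1/2};B\ge1]\le\Big(\mathbb E\frac2{B+1}\Big)^{1/2}\le\Big(\frac2{(s+1)m}\Big)^{1/2}\le\frac2{\sqrt\lambda}.\tag{5.1}$$

**Proposition 5.2.** *In a round of either algorithm,*

$$\big\|d(\widehat\mu^{*n},\mu^{*n})\big\|_2\le C\Big(\frac{\sqrt\lambda}{K^{3/2}}+\frac1{K\sqrt\lambda}\Big).$$

*Proof.* Let $B$ be binomial$(n,m)$. Expanding the two powers gives

$$d(\widehat\mu^{*n},\mu^{*n})\le\sum_{h=0}^n\mathbb P(B=h)D_h,\qquad D_h=d\big(W^{*h}*\widehat V^{*(n-h)},\,W^{*h}*V^{*(n-h)}\big).$$

By (1.2) and (F1), $D_h\le2np=2\lambda/K$. Since $\mathbb P(B\le1)\le(1+2\lambda)e^{-\lambda}$, the terms $h=0,1$ contribute at most $C/(K\sqrt\lambda)$.

Now let $h\ge2$, and let $v,\widehat v$ be the characteristic functions of $V,\widehat V$. The r.v.'s $e^{\mathrm itY_j}-\mathbb Ee^{\mathrm itY_j}$ are independent and centred, with modulus at most $|t|\ell$. Hence

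$$\big\|\,|\widehat v(t)-v(t)|\,\big\|_2\le2p\sqrt{8K}\,|t|\ell .$$

The two laws in $D_h$ have characteristic functions differing by at most $n|\chi|^h|\widehat v-v|$. By (1.4), Minkowski's inequality and Lemma 5.1,

$$\|D_h\|_2\le Cnp\sqrt K\,\ell\int_{|t|\le1/\ell}|\chi|^h\,dt+C\kappa(W^{*h},\ell)\le\frac C{K\sqrt h}\Big(\frac\lambda{\sqrt K}+1\Big).$$

Summing over $h$ with (5.1) completes the proof. □

For a single $x$, the extra marking removes the second term.

**Proposition 5.3.** *In a round of Algorithm B,*

$$\big\|\widehat\mu^{*n}(x)-\mu^{*n}(x)\big\|_2\le C\sqrt\lambda\,/K^{3/2}.$$

*Proof.* If $\lambda\ge\sqrt K$, this follows from Proposition 5.2. So assume $\lambda<\sqrt K$, and put $\omega=1/(K\sqrt\lambda)$.

Call a law a *version* of $\mu$ if it arises by replacing the $\nu_j$, $j\in\mathcal R$, with arbitrary laws on $[a_j,b_j]$. By (F1), every version has the form $mW+(1-m)V'$ with $d(V',\overline V)\le2p$.

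Let $H$ be a convolution of $s\in\{n-2,n-1\}$ versions, and let $J$ be a left-open, right-closed interval of length at most $2\ell$. Expand $H$ according to the number of factors $W$, which is binomial$(s,m)$. By Lemma 5.1 and (5.1), the terms with at least one such factor give $J$ total mass at most $C\omega$. By (1.2), the remaining term gives it at most $(1-m)^s\big(\overline V^{*s}(J)+4sp\big)$. Since $(1-m)^s\le2e^{-\lambda}$ and $sp\,e^{-\lambda}\le\lambda e^{-\lambda}/K\le C\omega$,

$$H(J)\le C\omega+2e^{-\lambda}\,\overline V^{*s}(J).\tag{5.2}$$

*Variance.* Change one $Y_j$ from $y$ to $y'$. By telescoping, $\widehat\mu^{*n}(x)$ changes by a sum of $n$ terms $p(\delta_{y'}-\delta_y)*H(x)$, each $H$ being a convolution of $n-1$ versions. Cell $j$ is retired, so it fails (4.1). By (F2) and (5.2), the change is at most

$$np\,\big(C\omega+2e^{-\lambda}/K\big)\le Cnp\,\omega .$$

A function of independent variables that changes by at most $c_j$ when its $j$th argument is changed has variance at most $\sum c_j^2$ (Boucheron *et al.*, 2013, Corollary 3.2). So the standard deviation of $\widehat\mu^{*n}(x)$ is at most $C\sqrt K\,np\,\omega=C\sqrt\lambda/K^{3/2}$.

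*Bias.* Retire the cells of $\mathcal R$ one at a time. The step for cell $j$ takes a version $\mu'$ to $\mu''=\mu'+p\eta$, where $\eta=\delta_{Y_j}-\nu_j$ is independent of $\mu'$ and has mean zero. Telescoping twice,

$$\mu''^{*n}-\mu'^{*n}=np\,\eta*\mu'^{*(n-1)}+p^2\sum_{q=0}^{n-2}(n-1-q)\;\eta*\eta*\mu''^{*q}*\mu'^{*(n-2-q)}.$$

The first term has mean zero at $x$. In the second, $\eta*\eta$ is twice the difference of two laws on $[2a_j,2b_j]$. Put $J_j=(x-2b_j,x-2a_j]$. By (F2) and (5.2), the second term at $x$ is at most

$$(np)^2\Big(C\omega+2e^{-\lambda}\,\overline V^{*(n-2)}(J_j)\Big)$$

in absolute value. The intervals $J_j$ are disjoint, so the total bias is at most

$$(np)^2\big(CK\omega+2e^{-\lambda}\big)\le C\frac{\lambda^{3/2}}{K^2}\le C\frac{\sqrt\lambda}{K^{3/2}},$$

where the last step uses $\lambda<\sqrt K$. □

*Proof of Theorem 4.1.* The initial grid costs $4k-1$ evaluations. After that each active cell costs one, whether it is halved or retired. The total is at most $8k+4\sum_{r<L}K_r\le C(k+L)$, and $L\le Ck$ because $n\le k^3$.

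The bounds in Propositions 5.2 and 5.3 do not depend on the earlier rounds. They therefore hold unconditionally and can be added by Minkowski's inequality. Put $\lambda_r=nK_rp_r$. In both algorithms $K_r\ge k2^{-r/4}$, so

$$\frac{\sqrt{\lambda_r}}{K_r^{3/2}}=\frac{\sqrt{np_r}}{K_r}\le\frac{\sqrt n}{k^{3/2}}\,2^{-r/4}.$$

In Algorithm A also $K_r\ge k2^{-(L-r)/4}$ and $np_r\ge2^{L-r}/(8k)$, so

$$\frac1{K_r\sqrt{\lambda_r}}=\frac1{K_r^{3/2}\sqrt{np_r}}\le\frac{\sqrt8}k\,2^{-(L-r)/8}.$$

Both bounds sum geometrically over $r$. By (F1) and (1.2), the final retirement adds at most $np_L$. This is at most $1/(4k)$ in Algorithm A and $1/(4k^2)$ in Algorithm B. □

The randomized upper bounds in Theorem 1.1 now follow. If $N\ge Cn^{1/3}$ with $C$ large enough, take $k$ proportional to $N$. Otherwise $\sqrt n/N^{3/2}\ge c$ and the trivial bound 1 suffices. The deterministic upper bound is Proposition 3.1.

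**Remark 5.4.** On the event $d(\widehat F^{*n},F_n)\le\varepsilon$, the $\alpha$-quantile of $\widehat F^{*n}$ lies between ${\rm VaR}_{\alpha-\varepsilon}(S_n)$ and ${\rm VaR}_{\alpha+\varepsilon}(S_n)$ for all $\alpha\in(\varepsilon,1-\varepsilon)$. One run of Algorithm A thus gives the Value-at-Risk at all these levels, with error measured on the probability scale. ◊

## 6 Lower Bounds

For $\sigma\in\{-1,1\}^M$, let $F_\sigma$ be the distribution on $[0,1]$ given on the $j$th interval $[(j-1)/M,\,j/M]$ by

$$f_\sigma(y)=1+\frac{\sigma_j}2\sin(2\pi My),\qquad F_\sigma(y)=y+\sigma_j\frac{1-\cos(2\pi My)}{4\pi M}.$$

Its mean is $1/2-\sum_j\sigma_j/(4\pi M^2)$. The c.d.f. maps each of the $M$ intervals onto itself. An evaluation of $F_\sigma$, $f_\sigma$ or $F_\sigma^{-1}$ therefore depends on at most one sign, whose index is determined by the argument. We say that this sign is *revealed*, and we let the algorithm see it.

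The next lemma is proved in the Appendix.

**Lemma 6.1.** *Let $n\ge2$. Consider $n-1$ independent r.v.'s on $[0,1]$, each with density at least $1/2$ there and mean within $n^{-1/2}$ of $1/2$. Then their sum has density at least $c/\sqrt n$ a.e. on $[n/2-1,\,n/2]$.*

Put $z(\sigma)=F_\sigma^{*n}(n/2)$. Let $\sigma^{j\pm}$ be $\sigma$ with its $j$th sign set to $\pm1$, and let $\Delta_j(\sigma)=z(\sigma^{j+})-z(\sigma^{j-})$. By telescoping,

$$\Delta_j(\sigma)=\sum_{q=0}^{n-1}\int_{(j-1)/M}^{j/M}\frac{1-\cos(2\pi My)}{2\pi M}\,g_q(n/2-y)\,dy,$$

where $g_q$ is the density of $F_{\sigma^{j+}}^{*q}*F_{\sigma^{j-}}^{*(n-1-q)}$. Thus $\Delta_j\ge0$ always. By Lemma 6.1,

$$\Delta_j(\sigma)\ge\delta:=\frac{c\sqrt n}{M^2}\qquad\text{whenever}\qquad\Big|\sum_i\sigma_i\Big|+2\le\frac{4\pi M^2}{\sqrt n}.\tag{6.1}$$

*Proof of the lower bounds in Theorem 1.1.*

(a) *Randomized, one $x$.* Take $x=n/2$ and $M=2(N\vee\lceil n^{1/3}\rceil)$, and draw $\sigma$ uniformly. The event $E=\{|\sum_i\sigma_i|\le2\sqrt M\}$ has probability at least $3/4$. On $E$ the condition in (6.1) holds, because $M^{3/2}\ge\sqrt n$.

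Let $\mathcal T$ be generated by the random numbers of the algorithm and by the indices and values of the revealed signs. The output $A$ is $\mathcal T$-measurable. At least $M/2$ signs are unrevealed, and given $\mathcal T$ they are independent and uniform. For each of them,

$$\mathbb E[\sigma_jz(\sigma)\mid\mathcal T]=\tfrac12\,\mathbb E[\Delta_j\mid\mathcal T]\ge\tfrac\delta2\,\mathbb P(E\mid\mathcal T).$$

Bessel's inequality, applied conditionally, and then Jensen's inequality give

$$\mathbb E(A-z(\sigma))^2\ge\mathbb E\,\mathbb V{\rm ar}(z(\sigma)\mid\mathcal T)\ge\frac M2\cdot\frac{\delta^2}4\cdot\Big(\frac34\Big)^2 .$$

So for some $\sigma$ the r.m.s. error is at least $c\sqrt n/M^{3/2}\ge c\,(1\wedge\sqrt n/N^{3/2})$.

(b) *Randomized, all $x$.* Since $e^{\rm ran}_\infty\ge e^{\rm ran}$, it remains to prove the bound $c/N$. Take $M=2N$, draw $\sigma$ uniformly, and let

$$F=(1-1/n)\,\delta_0+(1/n)\,F_\sigma(\cdot-1).$$

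Again each evaluation reveals at most one sign. Two non-zero summands add up to at least 2, so for $0<y<1$

$$F_n(1+y)=(1-1/n)^n+(1-1/n)^{n-1}F_\sigma(y).$$

Let $y$ be the midpoint of the first interval whose sign is unrevealed. Given $\mathcal T$, the value $F_\sigma(y)$ equals $y\pm1/(2\pi M)$ with equal probabilities. As $(1-1/n)^{n-1}\ge1/e$, the r.m.s. error at $1+y$ is at least $1/(4\pi eN)$.

(c) *Deterministic.* Take $x=n/2$ and $M=2(N\vee\lceil\sqrt n\,\rceil)$. The condition in (6.1) then holds for all $\sigma$. Run the algorithm on $\sigma=(1,\dots,1)$. Changing all unrevealed signs to $-1$ leaves the output unchanged and lowers $z$ by at least $M\delta/2$. For one of these two inputs, the error is at least $M\delta/4\ge c\,(1\wedge\sqrt n/N)$. □

Note that (a) and (c) use only densities on $[0,1]$ that are continuous and lie between $1/2$ and $3/2$. For one $x$, this small class is therefore as hard as the class of all distributions.

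**Remark 6.2.** Unlike (1.1), our estimators are biased. This cannot be avoided when $N<n$. Take $M=n$ and write $F_\sigma$ as the uniform law plus $\sum_j\sigma_j\eta_j$. For uniform $\sigma$,

$$\mathbb E\big[\sigma_1\cdots\sigma_n\,F_\sigma^{*n}(x)\big]=n!\;\eta_1*\dots*\eta_n(x).$$

This is non-zero for some $x$, since the Fourier transforms of the $\eta_j$ are non-zero entire functions. But with $N<n$ some sign is always unrevealed, so $\mathbb E[\sigma_1\cdots\sigma_nA]=0$ for any integrable output $A$. Hence $A$ cannot be unbiased at that $x$ for all $\sigma$. ◊

## 7 Computational Effort

Computing $\widehat F^{*n}$ exactly may be expensive. This is avoided by using Algorithm A also to compress the intermediate results in repeated squaring. We charge one unit for each evaluation, uniform random number, comparison and arithmetic operation on reals.

**Corollary 7.1.** *For every $F$, $n\ge2$ and $0<\varepsilon\le1/2$, a discrete distribution $H$ with $\|d(H,F_n)\|_2\le\varepsilon$ can be computed with total work at most*

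$$C\big(n^{2/3}\varepsilon^{-4/3}+\varepsilon^{-2}\big)\log^4(n/\varepsilon).$$

*Proof.* Fix $k\ge150\vee n^{1/3}$. For $1\le s\le n$, let $\mathcal A_s(G)$ be the output of Algorithm A for the distribution $G$, with $s$ in place of $n$. It has at most $Ck$ atoms, and by Theorem 4.1

$$\big\|d\big(\mathcal A_s(G)^{*s},G^{*s}\big)\big\|_2\le\tau:=C\big(\sqrt n/k^{3/2}+1/k\big).$$

Start from $s=n$, $G=\mathcal A_n(F)$ and $H=\delta_0$. Repeat the following, with fresh random numbers, until $s=0$.

1. If $s$ is odd, replace $H$ by $\mathcal A_1(H*G)$.
2. Replace $s$ by $\lfloor s/2\rfloor$. If now $s\ge1$, replace $G$ by $\mathcal A_s(G*G)$.

Initially $G^{*s}*H$ is within r.m.s. distance $\tau$ of $F_n$. By (1.2) it moves by at most $2\tau$ in each pass, and at the end it equals $H$. The error is thus at most $C\tau\log n$.

Each convolution has at most $Ck^2$ atoms. Once these are sorted, its quantiles are found by binary search, so a pass costs at most $Ck^2\log k$. Now take $k$ of order $n^{1/3}(\varepsilon^{-1}\log n)^{2/3}+\varepsilon^{-1}\log n$. □

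## 8 Concluding remarks

At a fixed quantile level, the estimators (1.1) remove only a fraction $O(n^{-1/2})$ of the crude variance, for every $F$. With the same access to $F$, the number of evaluations can be reduced from $n\varepsilon^{-2}$ to its cube root, and in the worst case no further. Some comments on the scope of this:

1. The errors are absolute. Proposition 3.1 does give a tail probability $z$ to relative error $\delta\le1$ from $O(\delta^{-1}\sqrt{n/z})$ evaluations, but we claim no optimality for rare events.
2. The constants in Theorem 4.1 are large and have not been optimized, and we report no numerical experiments. We also do not claim that the total work in Corollary 7.1 is optimal, and we have not bounded the arithmetic needed for (4.1).
3. The lower bounds are for the worst case. Known bounds on the derivatives of $F$ can allow faster rates.
4. All results concern i.i.d. summands and the c.d.f. Densities, expected shortfall and the copula models of Asmussen (2017) are not covered.

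## References

Asmussen, S. (2017). *Conditional Monte Carlo for Sums, with Applications to Insurance and Finance.* Thiele Centre Research Report No. 01, Aarhus University.

Ben Rached, N., Hoel, H. & Meo, J.V. (2024). A fast and accurate numerical method for the left tail of sums of independent random variables. *Statistics and Computing*, **34**, 202.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Bužek, V., Derka, R. & Massar, S. (1999). Optimal quantum clocks. *Phys. Rev. Lett.*, **82**, 2207–2210.

Embrechts, P. & Frei, M. (2009). Panjer recursion versus FFT for compound distributions. *Math. Methods Oper. Res.*, **69**, 497–508.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Gilbert, A.D., Kuo, F.Y. & Sloan, I.H. (2023). Analysis of preintegration followed by quasi-Monte Carlo integration for distribution functions and densities. *SIAM J. Numer. Anal.*, **61**. arXiv:2112.10308.

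Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, **8**, 197–211.

He, Z. (2019). On the error rate of conditional quasi-Monte Carlo for discontinuous functions. *SIAM J. Numer. Anal.*, **57**. arXiv:1708.09512.

Kesten, H. (1969). A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. *Math. Scand.*, **25**, 133–144.

Kiefer, J. (1957). Optimum sequential search and approximation methods under minimum regularity assumptions. *J. Soc. Indust. Appl. Math.*, **5**, 105–136.

L'Ecuyer, P., Puchhammer, F. & Ben Abdellah, A. (2022). Monte Carlo and quasi-Monte Carlo density estimation via conditioning. *INFORMS J. Comput.*, **34**. arXiv:1906.04607.

Li, J. & Shi, T. (2014). A fully polynomial-time approximation scheme for approximating a sum of random variables. *Oper. Res. Lett.*, **42**. arXiv:1303.6071.

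Novak, E. (1992). Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.*, **115**, 59–68.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Petrov, V.V. (1975). *Sums of Independent Random Variables.* Springer-Verlag.

## A Technical proofs

*Proof of Lemma 5.1.* We use a level-set argument in the spirit of Halász (1977). By scaling, assume $\ell=1$. Let $Y$ be the difference of two independent r.v.'s with law $W$. It has characteristic function $|\chi|^2$ and gives mass at most $3/K$ to each interval of length 1. Hence

$$\int_{-2}^2|\chi|^2\,dt\le2\int_{-4}^4|\chi(t)|^2\Big(1-\frac{|t|}4\Big)dt=2\,\mathbb E\frac{\sin^2(2Y)}{Y^2}\le\frac{12}K\Big(4+\sum_{j\ge1}j^{-2}\Big)\le\frac{72}K.\tag{A.1}$$

So the set $\Gamma=\{|t|\le2:|\chi(t)|^2\ge1/2\}$ has Lebesgue measure $|\Gamma|\le144/K<1$.

Define

$$\psi(t)=\big(1-|\chi(t)|^2\big)^{1/2}=\big(2\,\mathbb E\sin^2(tY/2)\big)^{1/2}.$$

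This function is even and continuous, and $\psi(0)=0$. It is subadditive, by $|\sin(a+b)|\le|\sin a|+|\sin b|$ and Minkowski's inequality. Since $|\Gamma|<1$, it exceeds $1/\sqrt2$ somewhere in $[0,1]$.

Let $0<\delta\le1/6$ and $E_\delta=\{|t|\le1:\psi(t)\le\delta\}$. For $q=0,\dots,\lfloor1/(6\delta)\rfloor$, continuity gives a point $s_q\in[0,1]$ with $\psi(s_q)=3q\delta$. On $s_q+E_\delta$ we have $|\psi-3q\delta|\le\delta$, so these translates are disjoint. On each of them $\psi\le2/3$, so they lie in $\Gamma$. There are at least $1/(6\delta)$ of them, and therefore $|E_\delta|\le864\,\delta/K$.

Using $|\chi|^h\le e^{-h\psi^2/2}$, we obtain

$$\int_{E_{1/6}}|\chi|^h\,dt\le\int_0^\infty|E_{\delta\wedge1/6}|\;h\delta\,e^{-h\delta^2/2}\,d\delta\le\frac C{K\sqrt h}.$$

On the rest of $[-1,1]$ we have $|\chi|^2\le35/36$. For $h\ge2$, (A.1) bounds that part of the integral by $(35/36)^{(h-2)/2}\,72/K\le C/(K\sqrt h)$. This proves the first claim. The second follows from (1.3) for $h\ge2$, and from the assumption for $h=1$. □

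*Proof of Lemma 6.1.* Let $u_h$ be the density of the sum of $h$ independent uniform$(0,1)$ r.v.'s. The local limit theorem for densities (Feller, 1971, XV.5) states that $u_h$, standardized to mean 0 and variance 1, converges uniformly to the standard normal density. So there is an $h_0$ such that

$$u_h(h/2+t)\ge c/\sqrt h\qquad\text{for }|t|\le6\sqrt h,\ h\ge h_0.\tag{A.2}$$

Each summand is an equal mixture of the uniform law and some other law. Let $B$ be the number of summands drawn from the uniform component, so that $B$ is binomial$(n-1,1/2)$. Let $R$ be the sum of the other summands. Given $(B,R)$ with $B\ge1$, the total sum has density $u_B(\cdot-R)$.

The conditional mean $T=B/2+R$ satisfies $|\mathbb ET-(n-1)/2|\le\sqrt n$ and $\mathbb V{\rm ar}\,T\le n/4$. By Chebyshev's inequality there is an absolute $n_0$ such that, for $n\ge n_0$, with probability at least $1/2$

$$|T-\mathbb ET|\le\sqrt n\qquad\text{and}\qquad B\ge n/4\ge h_0 .$$

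On this event, every $y\in[n/2-1,n/2]$ satisfies $|y-T|\le3\sqrt n\le6\sqrt B$. So (A.2) gives the claim for $n\ge n_0$.

For $2\le n<n_0$, the density of the sum is at least $2^{-(n-1)}u_{n-1}$. This is bounded away from zero on $[n/2-1,n/2]$. Indeed $u_1=1$ on $[0,1]$, and for $n\ge3$ the interval lies inside $(0,n-1)$, where $u_{n-1}$ is continuous and positive. □
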